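# Smoothing the Shocks: Minimax Estimation of Site-Specific Gaussian Autoregressions from Short Series on a Dense Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

For stable linear vector autoregressions observed for $T$ periods at $N$ grid points of a fixed $d$-dimensional region, we estimate the coefficients at each site without assuming that they are related to those at any other site. The shocks are Gaussian, independent over time and stationary over space, with Matérn-type smoothness $\nu$ and a nugget of size $\tau\le 1$. We show that, for every $T$ above a constant $T_0$, the minimax rate at a given site is $T^{-1/2}\{N^{-\nu/(2\nu+d)}+\tau\}$. The estimator smooths estimated shocks instead of parameters. It uses $\nu$, but needs the shock covariance only when $\nu\ge1$. Without a nugget, the autoregressive coefficients of each site can therefore be estimated consistently from series of fixed length.

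KEY WORDS: Fixed-domain asymptotics; Gaussian integration by parts; Incidental parameters; Minimax rate; Nugget effect; Short time series; Spatio-temporal model.

## 1 Introduction

When many short time series are recorded across a region, the dynamics at one site are usually estimated by borrowing data from its neighbours, on the assumption that the parameters change smoothly over space. Zhang, Yao, Tong and Stenseth (2003) took this route to study Canadian mink and muskrat. With $T$ observations at each of $N$ sites in a fixed region, they showed that a local linear smoother improves on single-site least squares if there is a *nugget effect*, and does not reduce the asymptotic variance otherwise. For autoregressions, the spatially continuous part of the noise leaves an error of order $T^{-1/2}$ however large $N$ is. Lu, Tjøstheim and Yao (2008) and Lu *et al.* (2009) found a similar role for the nugget in wider classes of models. These results concern particular smoothers. They leave open how much the other series can tell us about the dynamics at a given site.

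We answer this question for stable Gaussian linear autoregressions on a grid, with no smoothness assumption on the parameters. Every site has its own arbitrary coefficients. For fixed $T$, the number of unknowns is then proportional to the number of observations, as in Neyman and Scott (1948). Suppose the shock field is stationary, with smoothness $\nu$ and nugget size $\tau\le1$. For all $T$ above a constant, the best possible error at a site has order

$$T^{-1/2}\{N^{-\nu/(2\nu+d)}+\tau\}.$$

If $\nu<1$, which includes exponential correlation, the rate is attained with the covariance unknown. In the absence of a nugget, the error thus tends to zero even though the series do not get longer. Neighbouring sites are useful because they receive similar shocks, whether or not they have similar dynamics.

Several ingredients have precedents. Gains from correlated errors across equations go back to Zellner (1962). Hjellvik and Tjøstheim (1999) and Pesaran (2006) accounted for common shocks in panels, and Xu *et al.* (1995) identified distinct filters driven by exactly the same input. Datta and Stein (2025) used local differences to estimate a spatially constant slope under fixed-domain asymptotics, and Huang (2026) gave minimax rates for such a slope. Manna and Dey (2026) obtained the rate $N^{-1/2}$ with fixed $T$ for a persistence parameter shared by all sites, the other parameters being known. For heterogeneous short panels, Pesaran and Yang (2023) and Tang and Yu (2026) recover moments or the distribution of the coefficients, but not their individual values. Our correction of a bias of the type found by Nickell (1981) is in the spirit of Bun and Carree (2005), and is derived from the identity of Stein (1981). To our knowledge, the rate above and the fixed-$T$ consistency for unrestricted individual coefficients are new.

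Section 2 gives the model and the estimator, and Section 3 the matching upper and lower bounds. Section 4 discusses food-chain models. The proofs are in an appendix.

## 2 Methodology

### 2.1 Model

Let $\mathcal S_N=\{1/m,2/m,\dots,1\}^d$, so that $N=m^d$. At each $s\in\mathcal S_N$ we observe $(Y_t(s),X_t(s))$, where

$$Y_t(s)=a(s)+\theta(s)'X_t(s)+\varepsilon_t(s),\qquad t=1,\dots,T. \tag{2.1}$$

Here $Y_t(s)\in R^q$, and $X_t(s)=(Y_{t-1}(s)',\dots,Y_{t-\ell}(s)')'$ has length $p=\ell q$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Fix constants $C_0\ge1$ and $\nu>0$.

**C1** Each $\theta(s)$ lies in a known compact set $\Theta$ of matrices $(A_1,\dots,A_\ell)'$ satisfying $\det(I-\sum_jA_jz^j)\ne0$ for $|z|\le1$, and $|a(s)|\le C_0$. The initial values $\{X_1(s)\}$ are independent of $\{\varepsilon_t,\,t\ge1\}$, and $E|X_1(s)|^4\le C_0$.

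**C2** The fields $\varepsilon_1,\varepsilon_2,\dots$ are independent and identically distributed. Each is the sum of two independent centred Gaussian fields. The first is stationary, with a real symmetric spectral density matrix $F$ such that
$$C_0^{-1}I\le(1+|\omega|)^{2\nu+d}F(\omega)\le C_0I,\qquad\omega\in R^d.$$
The second, the nugget, is independent and identically distributed over sites, with covariance between $C_0^{-1}\tau^2I$ and $C_0\tau^2I$ for some $\tau\in[0,1]$.

Condition C1 does not restrict how $a(s)$ and $\theta(s)$ vary with $s$. Condition C2 covers a Matérn correlation function times a positive definite matrix. The value of $\tau$ may depend on $N$.

### 2.2 Estimation

Fix a site $s_0$ and an odd integer $k\ge2\nu+d$. Put $c_l=(-1)^l\binom kl$ and $\bar p=(k+1)p$. Let the window $\mathcal W$ be a cube of sites containing $s_0$, with
$$mh=(k+1)\lceil m^{2\nu/(2\nu+d)}\rceil$$
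sites per side. Thus $h\asymp N^{-1/(2\nu+d)}$, and $\mathcal W$ has $n=Nh^d$ sites. Partition $\mathcal W$ into blocks $b=(b_0,\dots,b_k)$ of consecutive sites along the first axis. We write ave for the average over the sites, or the blocks, of $\mathcal W$, and $\|f\|_j=(\operatorname{ave}|f|^j)^{1/j}$.

Let $Y(s)$, $X(s)$ and $\varepsilon(s)$ be the matrices with rows $Y_t(s)'$, $X_t(s)'$ and $\varepsilon_t(s)'$, after subtracting column means. Then $Y(s)=X(s)\theta(s)+\varepsilon(s)$. Write $X^+=(X'X)^{-1}X'$.

*Step 1: differencing.* For each block put
$$y_b=\sum_lc_lY(b_l),\qquad \zeta_b=\sum_lc_l\varepsilon(b_l),\qquad Z_b=(c_0X(b_0),\dots,c_kX(b_k)).$$
Let $\theta_b$ stack $\theta(b_0),\dots,\theta(b_k)$; we pass between block and site notation in this way throughout. Then $y_b=Z_b\theta_b+\zeta_b$. Omitting the subscript $b$, define
$$S=(Z'Z)^{-1},\qquad W=ZS,\qquad \Pi=I-T^{-1}\mathbf 1\mathbf 1'-ZSZ',$$
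and let $W_\alpha$ be column $\alpha$ of $W$. The least squares estimator is $W'y_b$. The differences $\zeta_b$ are only weakly correlated between blocks, so its errors can be reduced by averaging. It has a bias of order $1/T$, however, which averaging does not remove.

*Step 2: bias correction.* Let $G=(G_0,\dots,G_k)$, where
$$G_l=\operatorname{Cov}\Big\{\varepsilon_t(b_l),\ \sum_jc_j\varepsilon_t(b_j)\Big\}.$$
These matrices do not depend on $b$ or $t$. Since $k$ is odd and the covariance function is even, $G_{k-l}=-G_l$.

For a candidate coefficient field $\vartheta\in\Theta^{\mathcal W}$, define $T\times T$ matrices $L_{j\beta}=L_{j\beta}(\vartheta_b,G)$ as follows. Given $x\in R^T$, run (2.1) at each $b_l$ with coefficients $\vartheta(b_l)$, zero intercept and zero initial values. Take the shock at time $t$ to be $x_t$ times column $j$ of $G_l$. Form $Z_b$ from the output, without centring. Its column $\beta$ is $L_{j\beta}x$.

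Let $B_b(\vartheta,G)$ be the $\bar p\times q$ matrix with $(\alpha,j)$ entry
$$\sum_{\beta}\big\{S_{\alpha\beta}\operatorname{tr}(\Pi L_{j\beta})-W_\alpha'L_{j\beta}W_\beta\big\}. \tag{2.2}$$
The corrected block estimator is $\check\theta_b(\vartheta,G)=W'y_b-B_b(\vartheta,G)$.

*Step 3: smoothing the shocks.* Let $\phi(s)$ be the vector of monomials in $(s-s_0)/h$ of degree at most $\nu$. The local polynomial weights are
$$\kappa(s)=n^{-1}\phi(s_0)'(\operatorname{ave}\phi\phi')^{-1}\phi(s).$$
With the pilot values $(\bar\theta,\bar G)$ defined below, put
$$\hat\eta=\sum_{s\in\mathcal W}\kappa(s)\{Y(s)-X(s)\check\theta(s;\bar\theta,\bar G)\},\qquad \hat\theta(s_0)=X(s_0)^+\{Y(s_0)-\hat\eta\}. \tag{2.3}$$
Thus we estimate the shocks at $s_0$, subtract them, and fit that site on its own. The *uncorrected estimator* is (2.3) with $B_b$ replaced by zero. It needs neither a pilot nor $G$.

### 2.3 The pilot estimator

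In this subsection all matrices use only the first $T_0$ periods. Write $\hat\varepsilon(s;\vartheta)=Y(s)-X(s)\vartheta(s)$.

If $G$ is known, set $\hat G(\vartheta)=G$. If $G$ is unknown and $\nu<1$, put
$$V_{bl}(\vartheta)=\tfrac12\{\hat\varepsilon(b_l;\vartheta)-\hat\varepsilon(b_{k-l};\vartheta)\},$$
with columns $V_i$. Let $M_{bl}(\vartheta,G)$ have $(i,j)$ entry
$$\sum_\beta\big\{\operatorname{tr}(\Pi L_{j\beta})\,W_\beta'V_i+V_i'\Pi L_{j\beta}W_\beta\big\}. \tag{2.4}$$
Define $\hat G=\hat G(\vartheta)$ by the linear equations
$$(T_0-\bar p-1)\hat G_l-\operatorname{ave}M_{bl}(\vartheta,\hat G)=\operatorname{ave}V_{bl}(\vartheta)'\Pi_by_b,\qquad l=0,\dots,k, \tag{2.5}$$
taking $\hat G=0$ if they are singular.

Let $\bar\theta$ minimize over $\Theta^{\mathcal W}$, to within $1/N$, the criterion
$$R(\vartheta)=\min_\eta\|\hat\varepsilon(\cdot\,;\vartheta)-\eta\|_4+\Big|\operatorname{ave}\ \phi(s)\otimes\big[\{X(s)^+\}'\{\check\theta(s;\vartheta,\hat G(\vartheta))-\vartheta(s)\}\big]\Big|,$$
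where $\eta$ ranges over $T_0\times q$ matrix-valued polynomials of degree at most $\nu$. Set $\bar G=\hat G(\bar\theta)$. The first term of $R$ asks the residuals to resemble a smooth field. The second uses the block estimates to fix the finitely many directions that the first leaves undetermined.

## 3 Asymptotic properties

Put
$$r=N^{-\nu/(2\nu+d)}+\tau.$$
Statements involving $O_P$ are for $N\to\infty$. They are uniform over $T\ge T_0$, $s_0\in\mathcal S_N$, $\tau\in[0,1]$ and all models satisfying C1 and C2. In particular, $T$ may stay fixed or grow at any speed.

**Theorem 1.** *Let C1 and C2 hold. There is a constant $T_0$, depending only on $\Theta,C_0,\nu,d$ and $k$, such that the following hold for $T\ge T_0$.*

*(i) If $\nu<1$, or if $G$ is known, then*
$$\hat\theta(s_0)-\theta(s_0)=O_P(T^{-1/2}r).$$

*(ii) For every $\nu$, the uncorrected estimator has error $O_P(T^{-1/2}r+T^{-1})$.*

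**Theorem 2.** *Suppose $\Theta$ has an interior point. There is $c>0$, depending only on $\Theta,C_0,\nu$ and $d$, with the following property. For all $N$, $T$ and $s_0$, and every known shock distribution satisfying C2,*
$$\inf_{\tilde\theta}\sup P\{|\tilde\theta-\theta(s_0)|\ge cT^{-1/2}r\}\ge\tfrac14,\qquad \inf_{\tilde a}\sup P\{|\tilde a-a(s_0)|\ge cT^{-1/2}\}\ge\tfrac14 .$$
*The infima are over all estimators, and the suprema are over the models satisfying C1.*

**Remark 1.** For unrestricted coefficients, the nugget plays the opposite role to the one it has in Zhang *et al.* (2003). If $\tau$ is bounded away from zero, no method improves on the single-site order $T^{-1/2}$. If $\tau\to0$, the order improves by the factor $r$. Thus, under the conditions of Theorems 1(i) and 2, uniformly consistent estimation with fixed $T\ge T_0$ is possible if and only if $\tau\to0$.

**Remark 2.** The factor $N^{-\nu/(2\nu+d)}$ is the usual rate for estimating a function of smoothness $\nu$ from $N$ noisy values. Here that function is the shock field. When $\tau=0$, the coefficient fields used to prove Theorem 2 are bounded in the Hölder norm of order $\nu$. Assuming that much smoothness of $\theta$ would therefore not improve the rate.

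**Remark 3.** The intercepts cannot share in the gain, by the second bound of Theorem 2. A common shift of the intercepts is confounded with the time average of the shocks.

## 4 Implications for food-chain models

Take $d=q=2$ and $\ell=1$, with $Y_t(s)$ the log abundances of a prey and its predator. The diagonal of $\theta(s)$ measures self-regulation, and the off-diagonal entries measure the interaction. Suppose the shocks have exponential spatial correlation of unknown range, an unknown nonsingular covariance between species, and no nugget. Then $\nu=1/2$, blocks of four sites suffice, and Step 3 is a plain average. All four coefficients at a site are estimated at the rate $T^{-1/2}N^{-1/6}$, even on a habitat boundary or at a site unlike all its neighbours.

Because Theorem 1 is uniform in $s_0$, the expected proportion of sites whose error exceeds a given tolerance tends to zero for fixed $T\ge T_0$. The residuals at $s_0$ also recover the time-centred shocks there, with total error $|X(s_0)\{\hat\theta(s_0)-\theta(s_0)\}|=O_P(r)$.

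These conclusions are asymptotic. We have not evaluated $T_0$, and we make no claim about the performance on 81 irregularly placed series of length 25. The pilot criterion need not be convex. Threshold dynamics and non-Gaussian shocks are outside our theorems.

## Appendix – Proofs of Theorems 1 and 2

Constants $C$ depend only on $\Theta,C_0,\nu,d$ and $k$. In particular they do not depend on $T$ or $T_0$. Where $T$ is said to be fixed, $O(\cdot)$ and $O_P(\cdot)$ terms may depend on it.

Put $\sigma^2=m^{-2\nu}+\tau^2$, and note that $\sigma+h^\nu+n^{-1/2}\le Cr$. The estimator is unchanged if $y_b,Z_b,\zeta_b,V_{bl}$ are divided by $\sigma$ and $G,\hat G,L_{j\beta}$ by $\sigma^2$. *We use this normalization from now on.* Let $\zeta_{bt}=\sigma^{-1}\sum_lc_l\varepsilon_t(b_l)$, so that $\operatorname{Cov}\{\varepsilon_t(b_l),\zeta_{bt}\}=\sigma G_l$. Write $V_{bl}=V_{bl}(\theta)$.

The rescaled window is a unit cube whose mesh tends to zero. Hence, for large $N$, $|\kappa(s)|\le C/n$, and the coefficient vector of a polynomial $\eta$ of degree at most $\nu$, in the basis $\phi$, satisfies $|\eta|\le C\|\eta\|_1$. Also $\sum_s\kappa(s)\eta(s)=\eta(s_0)$.

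We use two standard facts. Let $g$ be a standard normal vector. Let the scalar function $H$ and the vector field $u$ be square integrable, together with their weak derivatives. Then $\operatorname{Var}H(g)\le E|\nabla H|^2$, which is the Gaussian Poincaré inequality, and
$$E(u'g-\operatorname{div}u)^2=E|u|^2+E\operatorname{tr}\{(\nabla u)^2\}; \tag{A.1}$$
see Nualart (2006, Proposition 1.3.1).

**Lemma 1.**

*(a) We have $C^{-1}I\le\operatorname{Var}\varepsilon_t(s)\le CI$. On $\mathcal S_N$ we may write $\varepsilon_t=\varepsilon_t^\circ+C^{-1}\sigma\xi_t$, where the $\xi_t$ have independent $N(0,1)$ entries and are independent of $\varepsilon^\circ$ and the initial values.*

*(b) The covariance matrix of $(\zeta_{bt})_{b,t}$ has norm at most $C$. For each $s$, $\sum_b|\operatorname{Cov}\{\varepsilon_t(s),\zeta_{bt}\}|^2\le C\sigma^2$. In particular $|G|\le C$.*

*(c) There are random polynomials $\eta_t$ of degree at most $\nu$ such that, for $s\in\mathcal W$, $\varepsilon_t(s)-\eta_t(s)$ is centred Gaussian with second moment at most $Cr^2$.*

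*(d) If $\nu<1$, then $E|V_{bl}|^4\le CT^2$. For fixed $T$, also $\operatorname{ave}|V_{bl}|^4\le CT^2$ with probability tending to one.*

*Proof.* Regard $\varepsilon_t$ as a field on the infinite lattice. Its spectral density on the torus $[-\pi,\pi]^d$, with respect to normalized measure, is $(2\pi m)^d\sum_{j\in Z^d}F\{m(u+2\pi j)\}$ plus the nugget covariance. By C2 it lies between $C^{-1}f(u)I$ and $Cf(u)I$, where
$$f(u)=m^{-2\nu}(m^{-1}+|u|)^{-2\nu-d}+\tau^2. \tag{A.2}$$
We have $\int f\asymp1$ and $C^{-1}\sigma^2\le f(u)\le C\sigma^2|u|^{-2\nu-d}$. This gives (a).

The difference filter has gain at most $|u|^k$, and $|u|^kf(u)\le C\sigma^2$. So the differenced field has spectral density at most $C$, and its cross-spectral density with $\varepsilon_t$ is at most $C\sigma$. Parseval's identity gives (b).

For (c), split the spectral representation of the continuous component at $|\omega|=1/h$. The high-frequency part has variance at most $Ch^{2\nu}$. Let $\eta_t$ be the Taylor polynomial of degree $\lfloor\nu\rfloor$, at $s_0$, of the low-frequency part. Its remainder has variance at most
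$$C\int_{|\omega|\le1/h}(h|\omega|)^{2\lfloor\nu\rfloor+2}(1+|\omega|)^{-2\nu-d}d\omega\le Ch^{2\nu}.$$
The nugget adds at most $C\tau^2$.

For (d), centring only decreases $|V_{bl}|$, so we ignore it. The rows of $V_{bl}$ are then values of Gaussian fields with spectral density at most $C|u|^{2-2\nu-d}$. This is integrable, which gives the moment bound. Now split at $|u|=\gamma$, where $\gamma=n^{-1/(4d)}$. The low-frequency part has variance at most $C\gamma^{2-2\nu}$, so its $\|\cdot\|_4$ norm is $o_P(1)$. The high-frequency part has a covariance matrix of norm at most $C\gamma^{-d}$, and $\|\cdot\|_4$ is $Cn^{-1/4}$-Lipschitz. Its $\|\cdot\|_4$ norm therefore has mean at most $CT^{1/2}$ and, by the Poincaré inequality, variance at most $Cn^{-1/4}$. ∎

Let $E^\circ$ denote expectation given $\varepsilon^\circ$ and the initial values. Under this conditioning, the data in different blocks are independent. Put $\lambda_b=\operatorname{tr}S_b$ and $\mu(s)=|X(s)^+|^2$.

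**Lemma 2.** *There is a constant $T_1$ such that the following hold for $T\ge T_1$.*

*(a) With or without centring, $X(s)$ is an affine function of the shocks at $s$ whose linear part has norm at most $C$, and $E|X(s)|^4\le CT^2$.*

*(b) $E^\circ\lambda_b^4\le CT^{-4}$ and $E\mu(s)^4\le CT^{-4}$.*

*(c) For any $\vartheta\in\Theta^{\mathcal W}$ and any $G^*$,*
$$|B_b(\theta,G)|\le C\lambda_b,\qquad |B_b(\vartheta,G^*)-B_b(\theta,G)|\le C\lambda_b(|\vartheta_b-\theta_b|+|G^*-G|). \tag{A.3}$$

*Proof.* At a site, the map from $(Y_1,\dots,Y_T)$ to the shocks is affine. Its linear part is the block lower triangular Toeplitz matrix with symbol $I-\sum_jA_jz^j$. By stability and compactness, this matrix and its inverse have norm at most $C$. This gives (a).

By the resolvent identity, the inverse is Lipschitz in the coefficients. Hence $L=L_{j\beta}$, which is linear in its second argument, satisfies
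$$\|L(\vartheta_b,G^*)\|\le C|G^*|,\qquad\|L(\vartheta_b,G)-L(\theta_b,G)\|\le C|\vartheta_b-\theta_b|. \tag{A.4}$$
These matrices and their differences are strictly lower triangular, so they have trace zero. Since $I-\Pi$ is a projection of rank $\bar p+1$, any such matrix satisfies
$$|\operatorname{tr}(\Pi L)|\le(\bar p+1)\|L\|. \tag{A.5}$$
As $|S_{\alpha\beta}|\le\lambda_b$ and $|W_\alpha|^2\le\lambda_b$, (c) follows.

For (b), condition as in $E^\circ$. By Lemma 1(a), the variables $Y_t(s)/\sigma$, $1\le t\le T$, $s\in b$, are Gaussian with covariance matrix at least $C^{-1}I$. Keep only rows $\ell+1,2\ell+1,\dots$ of the uncentred $Z_b$. There are $T'=\lfloor(T-1)/\ell\rfloor$ of them. Their entries are distinct coordinates of this Gaussian vector, multiplied by numbers $c_l$ with $|c_l|\ge1$. The submatrix is therefore distributed as $H+C^{-1}\Xi$, where $\Xi$ has independent $N(0,1)$ entries and is independent of $H$.

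Now $1/S_{\alpha\alpha}$ is the squared distance of column $\alpha$ from the span of $\mathbf 1$ and the other columns. Deleting rows cannot increase this distance. Conditioning on $H$ and the other columns shows that $1/S_{\alpha\alpha}$ is stochastically at least $C^{-1}\chi^2_{T'-\bar p}$. This proves the first bound in (b). The second follows in the same way, conditioning only on the initial values and using $\operatorname{Var}\varepsilon_t(s)\ge C^{-1}I$. ∎

Fix $j\le q$. Let $\partial_{bt}$ denote differentiation in the direction that moves $\varepsilon_t(s)$ by $\operatorname{Cov}\{\varepsilon_t(s),\zeta_{btj}\}$ for every $s$, leaving other times unchanged. For an $R^T$-valued function $F_b$ of the shocks and initial values in $b$, define
$$I_b(F_b)=\sum_t(F_{bt}\zeta_{btj}-\partial_{bt}F_{bt}).$$
Let $\nabla F_b$ be its Jacobian with respect to those shocks.

**Lemma 3.** *Suppose the $F_b$ and their weak derivatives are square integrable. For constants $|w_b|\le C/n$,*
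$$E\Big|\sum_bw_bI_b(F_b)\Big|^2\le Cn^{-1}\max_bE\big(|F_b|^2+\sigma^2|\nabla F_b|^2\big).$$

*Proof.* Condition on the initial values, and write the shocks as a linear function of a standard normal vector $g$. Then $\zeta_{btj}=z_{bt}'g$ for some vectors $z_{bt}$, and $\partial_{bt}$ is differentiation along $z_{bt}$. The sum equals $u'g-\operatorname{div}u$ with $u=\sum_{b,t}w_bF_{bt}z_{bt}$. By Lemma 1(b), $|u|^2\le C\sum_bw_b^2|F_b|^2$. Moreover,
$$\operatorname{tr}\{(\nabla_g u)^2\}=\sum_{b,t,b',t'}w_bw_{b'}(\partial_{b't'}F_{bt})(\partial_{bt}F_{b't'})\le\sum_bw_b^2\sum_{t,b',t'}(\partial_{b't'}F_{bt})^2.$$
By the chain rule, the Cauchy–Schwarz inequality and Lemma 1(b), the inner sum is at most $C\sigma^2|\nabla F_b|^2$. Now apply (A.1). ∎

Put $U_b=\check\theta_b(\theta,G)-\theta_b$.

**Lemma 4.** *Let $T\ge T_1$, and let $|w(s)|\le C/n$ be constants.*

*(a) Both $\sum_sw(s)X(s)U(s)$ and $\sum_sw(s)\{X(s)^+\}'U(s)$ have second moment at most $Cr^2$.*

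*(b) If $\nu<1$ and $T$ is fixed, then*
$$\operatorname{ave}\{V_{bl}'\Pi_b\zeta_b-(T-\bar p-1)G_l+M_{bl}(\theta,G)\}=O_P(r).$$

*Proof.* If $dZ$ is a perturbation of the uncentred design, then
$$dW=\Pi(dZ)S-W(dZ)'W,\qquad d\Pi=-\Pi(dZ)W'-W(dZ)'\Pi. \tag{A.6}$$
Together with Lemma 2(a), and the analogous formula for $X^+$, this gives
$$\sigma\|\nabla W_\alpha\|\le C\lambda_b,\qquad\sigma\|\nabla\Pi\|\le C\lambda_b^{1/2},\qquad\|\nabla X(s)^+\|\le C\mu(s).$$
Adding $\gamma I$ to each Gram matrix before inverting produces smooth functions that obey the same bounds. Letting $\gamma\downarrow0$ and using Lemma 2 shows that the functions below have the regularity required in Lemma 3.

By construction, $\partial_{bt}$ changes column $\beta$ of the uncentred $Z_b$ by column $t$ of $L_{j\beta}(\theta_b,G)$. Substituting in (A.6) shows that $\sum_t\partial_{bt}(W_\alpha)_t$ equals (2.2). Since $\mathbf 1'W=0$, the $(\alpha,j)$ entry of $U_b$ is exactly $I_b(W_\alpha)$.

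For (a) it suffices to bound $\sum_bw_bH_bI_b(W_\alpha)$, where $H_b\in R^T$ is a given column of $X(b_l)$ or of $\{X(b_l)^+\}'$. For each $t$,
$$H_{bt}I_b(W_\alpha)=I_b(H_{bt}W_\alpha)+\sum_{t'}(W_\alpha)_{t'}\,\partial_{bt'}H_{bt}.$$
As a vector in $t$, the last term is the derivative of $H_b$ along a direction of length at most $C\sigma\lambda_b^{1/2}$. Apply Lemma 3 to the first term and sum over $t$, using $|\nabla F|^2\le T\|\nabla F\|^2$ for $R^T$-valued $F$. The second moment is at most
$$C\max_bE\Big[n^{-1}|H_b|^2(\lambda_b+T\lambda_b^2)+\sigma^2(1+T/n)\lambda_b\|\nabla H_b\|^2\Big].$$
For either choice of $H_b$, Lemma 2 bounds this by $C(n^{-1}+\sigma^2)\le Cr^2$.

For (b), the operator $\partial_{bt}$ changes the uncentred $V_i$ only in coordinate $t$, by $\frac12(G_l-G_{k-l})_{ij}=(G_l)_{ij}$. With (A.6) and (2.4), this gives
$$\sum_t\partial_{bt}(\Pi V_i)_t=(T-\bar p-1)(G_l)_{ij}-M_{bl}(\theta,G)_{ij}.$$
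The $(i,j)$ entry in (b) is therefore $\operatorname{ave}I_b(\Pi V_i)$. We have $|\Pi V_i|\le|V_i|$ and $\sigma\|\nabla(\Pi V_i)\|\le C(1+\lambda_b^{1/2}|V_i|)$. Lemmas 1(d), 2 and 3 complete the proof. ∎

**Lemma 5.** *If $T_0$ is a sufficiently large constant, then under the conditions of Theorem 1(i),*
$$\|\bar\theta-\theta\|_2+|\bar G-G|=O_P(r).$$

*Proof.* Throughout, $T=T_0$ is fixed. By conditional independence, Lemma 2(b) and Chebyshev's inequality,
$$\operatorname{ave}\lambda_b^2\le CT^{-2} \tag{A.7}$$
with probability tending to one. We work on this event and, when $G$ is estimated, on the event in Lemma 1(d).

*The covariance estimator.* We first show that, uniformly in $\vartheta$,
$$|\hat G(\vartheta)-G|\le CT^{-1}\|\vartheta-\theta\|_2+O_P(r). \tag{A.8}$$
This is trivial if $G$ is known. Otherwise, note that $V_{bl}(\vartheta)-V_{bl}=Z_bA$ for a matrix $A$ with $|A|\le C|\vartheta_b-\theta_b|\le C$. Since $W'Z=I$ and $\Pi Z=0$, (A.4) and (A.5) give
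$$|M_{bl}(\vartheta,G^*)|\le C|G^*|(1+\lambda_b^{1/2}|V_{bl}|),$$
$$|M_{bl}(\vartheta,G)-M_{bl}(\theta,G)|\le C|\vartheta_b-\theta_b|(1+\lambda_b^{1/2}|V_{bl}|).$$
By (A.7) and Lemma 1(d), $\operatorname{ave}\lambda_b|V_{bl}|^2\le C$. Hence the linear map $\mathcal M_\vartheta:G^*\mapsto(\operatorname{ave}M_{bl}(\vartheta,G^*))_l$ has norm at most $C$, and $|(\mathcal M_\vartheta-\mathcal M_\theta)G|\le C\|\vartheta-\theta\|_2$.

For large $T_0$, the system (2.5) is thus nonsingular. Its right side equals $\operatorname{ave}V_{bl}'\Pi_b\zeta_b$, so Lemma 4(b) gives
$$\{(T-\bar p-1)I-\mathcal M_\vartheta\}\{\hat G(\vartheta)-G\}=(\mathcal M_\vartheta-\mathcal M_\theta)G+O_P(r).$$
This proves (A.8).

*Reduction to a polynomial.* Lemmas 1(c) and 4(a), with (A.3) and (A.8), show that $R(\theta)=O_P(r)$. Hence $R(\bar\theta)=O_P(r)$. Put $\delta=\bar\theta-\theta$ and $x=\|\delta\|_2+r$, and note that $x\le C$. Comparing the first terms of $R(\theta)$ and $R(\bar\theta)$ gives
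$$X(s)\delta(s)=\eta(s)+\rho(s),\qquad\|\rho\|_4=O_P(r),$$
for a polynomial $\eta$ of degree at most $\nu$. Let $\Delta(s)=X(s)^+\eta(s)$. Then $\delta-\Delta=X^+\rho$, so
$$\|\delta-\Delta\|_2=O_P(r),\qquad|\eta|\le C(\|X\|_2\|\delta\|_2+\|\rho\|_1)=O_P(1)\,x. \tag{A.9}$$

Write $D_b=B_b(\bar\theta,\bar G)-B_b(\theta,G)$, so that $\check\theta(s;\bar\theta,\bar G)-\bar\theta(s)=U(s)-\delta(s)-D(s)$. For any $p\times q$ matrix field $J$,
$$|\operatorname{ave}\operatorname{tr}(\Delta'J)|\le|\eta|\,\big|\operatorname{ave}\phi\otimes\{(X^+)'J\}\big|.$$
The last factor is $O_P(r)$ for $J=U$, by Lemma 4(a). It is also $O_P(r)$ for $J=U-\delta-D$, being the second term of $R(\bar\theta)$. Subtracting these two cases, and using (A.9) and (A.3), we obtain
$$\|\delta\|_2^2\le O_P(r)\,x+C\operatorname{ave}\lambda_b|\Delta_b|\big(|\Delta_b|+|\delta_b-\Delta_b|+|\bar G-G|\big). \tag{A.10}$$

*The three terms in (A.10).* Put $\mu_b=\max_{s\in b}\mu(s)$. The second term is at most $C|\eta|\operatorname{ave}\lambda_b\mu_b|\rho_b|=O_P(r)x$. By (A.7)–(A.9), the third is at most $CT^{-2}\|\delta\|_2^2+O_P(r)x$.

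For the first term, write $|\Delta_b|^2$ as a quadratic form in the coefficients of $\eta$, with nonnegative definite matrix $Q_b$. This matrix is a function of the data in $b$, with $|Q_b|=O(\mu_b)$ and $|\nabla Q_b|=O(\mu_b^{3/2})$. The Poincaré inequality in $\xi$ gives $E|Q_b-E^\circ Q_b|^2=O(\sigma^2)$. Using this and then conditional independence,
$$\operatorname{ave}\lambda_bQ_b=\operatorname{ave}\lambda_bE^\circ Q_b+O_P(\sigma)=\operatorname{ave}(E^\circ\lambda_b)(E^\circ Q_b)+O_P(\sigma+n^{-1/2}).$$
By Lemma 2(b), the last average is at most $CT^{-1}\operatorname{ave}E^\circ Q_b$ in the semidefinite order, and $\operatorname{ave}E^\circ Q_b=\operatorname{ave}Q_b+O_P(\sigma)$. These are statements about matrices, so they apply to the random $\eta$. They give
$$\operatorname{ave}\lambda_b|\Delta_b|^2\le CT^{-1}\|\Delta\|_2^2+O_P(r)|\eta|^2\le CT^{-1}\|\delta\|_2^2+O_P(r)\,x,$$
where the last step uses (A.9) and $r\le x\le C$.

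Thus $(1-C/T_0)\|\delta\|_2^2\le O_P(r)x$. Choosing $T_0\ge2C$ gives $x^2\le O_P(r)x$, so $x=O_P(r)$. The bound for $\bar G$ follows from (A.8). ∎

**Proof of Theorem 1.** Now use all $T$ periods, and again put $D_b=B_b(\bar\theta,\bar G)-B_b(\theta,G)$. From (2.3),
$$\hat\theta(s_0)-\theta(s_0)=X(s_0)^+\Big[\Big\{\varepsilon(s_0)-\sum_s\kappa(s)\varepsilon(s)\Big\}+\sum_s\kappa(s)X(s)U(s)-\sum_s\kappa(s)X(s)D(s)\Big].$$

Let $e_t=\varepsilon_t(s_0)-\sum_s\kappa(s)\varepsilon_t(s)$. It is centred and independent of the past, and $E|e_t|^2\le Cr^2$ by Lemma 1(c). The martingale $\sum_tX_t(s_0)e_t'$ is therefore $O_P(T^{1/2}r)$. So is the centring term $T^{-1}\sum_tX_t(s_0)\sum_te_t'$. As $\|\{X(s_0)'X(s_0)\}^{-1}\|=O_P(T^{-1})$, the first term contributes $O_P(T^{-1/2}r)$.

The second term contributes $O_P(T^{-1/2}r)$, by Lemma 4(a) and $|X(s_0)^+|=O_P(T^{-1/2})$.

For the third, (A.3), Hölder's inequality and Lemmas 2 and 5 give
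$$\Big|\sum_s\kappa(s)X(s)D(s)\Big|\le C\|X\|_4\|\lambda\|_4\big(\|\bar\theta-\theta\|_2+|\bar G-G|\big)=O_P(T^{-1/2}r).$$
It thus contributes $O_P(T^{-1}r)$, which proves (i).

For the uncorrected estimator, $D_b=-B_b(\theta,G)$. By (A.3), the third term then contributes $O_P(T^{-1})$. This proves (ii). ∎

**Proof of Theorem 2.** Let $\Sigma$ be the covariance matrix of $\varepsilon_t$ on $\mathcal S_N$. Let $y$ be a finitely supported field on the infinite lattice, with Fourier transform $\hat y$ and restriction $y_N$ to $\mathcal S_N$. By Parseval's identity and (A.2),
$$y_N'\Sigma^{-1}y_N=\sup_x(2x'y_N-x'\Sigma x)\le C\int|\hat y|^2/f. \tag{A.11}$$

Take zero intercepts and initial values. Under $P_0$, let $\theta(s)$ equal a fixed interior point of $\Theta$. Under $P_1$, add $\epsilon\psi(s)$ to its $(1,1)$ entry. Here $\psi$ is finitely supported, $|\psi|\le1$, $\psi(s_0)=1$, and $\epsilon$ is small. The Kullback–Leibler divergence is
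$$K(P_0,P_1)=\tfrac12\epsilon^2\sum_tE_0\,y_{t,N}'\Sigma^{-1}y_{t,N},$$
where $y_t(s)$ has first coordinate $\psi(s)Y_{t-1,1}(s)$ and all others zero.

Under $P_0$, the field $Y_{t-1,1}$ extends to a centred stationary lattice field with spectral density at most $Cf$. Therefore
$$E_0|\hat y_t(u)|^2\le C\int|\hat\psi(v)|^2f(u-v)\,dv.$$
The function $f$ decreases with the torus distance from the origin, and doubling that distance reduces it by at most a factor $2^{2\nu+d}$. Hence $1/f(u)\le C\{1/f(v)+1/f(u-v)\}$. Using (A.11) and $\int f\le C$, we obtain
$$K(P_0,P_1)\le CT\epsilon^2\int|\hat\psi|^2(1+1/f). \tag{A.12}$$

First let $\psi$ be the indicator of $s_0$. If $\tau>0$, the integral is at most $2\tau^{-2}$.

Next put $h=N^{-1/(2\nu+d)}$ and $\psi(s)=\psi_0\{(s-s_0)/h\}$, for a fixed smooth compactly supported $\psi_0$. Its differences of order $j$ are $O\{(mh)^{-j}\}$ and are supported on $O\{(mh)^d\}$ sites. So $\int|\hat\psi|^2|v|^{2j}\le C(mh)^{d-2j}$ for $j=0$ and $j=\lceil\nu+d/2\rceil$. For the latter $j$, (A.2) gives
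$$1/f(v)\le Cm^{2\nu}(mh)^{-2\nu-d}\{1+(mh|v|)^{2j}\}.$$
Thus $\int|\hat\psi|^2/f\le Ch^{-2\nu}$, while $\int|\hat\psi|^2\le CNh^d=Ch^{-2\nu}$.

For the better of these two choices, (A.12) is at most $CT\epsilon^2r^{-2}$. Taking $\epsilon=2cT^{-1/2}r$ with $c$ small keeps the coefficients in $\Theta$ and makes $K\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator therefore errs by at least $\epsilon/2$, with probability at least $1/4$, under $P_0$ or $P_1$.

For the intercept, instead add $\epsilon$ to the first coordinate of $a(s)$ at every site. Apply (A.11) to a smooth compactly supported function equal to one on $[0,1]^d$. The bound on $\int|\hat\psi|^2/f$, with $h=1$, gives $K\le CT\epsilon^2$. Taking $\epsilon=2cT^{-1/2}$ finishes the proof. ∎
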